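# Unbiased Stratification of Monotone Markov Chains on the Line with Polylogarithmic Loss in the Horizon

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that $n$ copies of any stochastically monotone Markov chain on the real line can be coupled so that each copy has exactly the law of the chain and, with probability one, their empirical distribution function at every step $j$ is within $O(n^{-1}\log^{7/2}(nj))$ of the true one. The constant is absolute, and no smoothness, mixing or time homogeneity is needed. For every square-integrable path functional, the variance is at most four times that of Monte Carlo. With a higher power of the logarithm, the result extends to max-plus recurrences in any fixed dimension. In the worst case, no coupling can avoid a power of $\log j$, and couplings that advance all the copies step by step, such as array-RQMC, can be as poor as Monte Carlo after $n$ steps. Over a finite horizon, a version that meets the bound with high probability can be sampled in polynomial time, though at a much higher cost than array-RQMC.

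## 1 Introduction

The array-RQMC method of L'Ecuyer, Lécot and Tuffin [11] estimates the distribution function $F_j$ of the state at step $j$ of a Markov chain by the empirical distribution $\hat F_j$ of $n$ dependent copies. The copies are sorted at each step and advanced by a randomized quasi-Monte Carlo (RQMC) point set. Each copy keeps the law of the chain, so all sample averages are unbiased. For monotone chains driven by one uniform per step, [11] gives error bounds $O(jLn^{-1}\log n)$ when there are $L$ states, and $O(jn^{-1/2})$ on the line under a further variation condition. A variance bound $O(n^{-3/2})$ for fixed $j$ was proved in [12] for monotone chains with stratified inputs. Later results include $o(n^{-1})$ for multidimensional states under regularity conditions [8], and $O(n^{-4/3})$ for a class of scalar Metropolis–Hastings chains [5], again over a fixed horizon. Faster rates are often observed [13].

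These results leave open how accurate $n$ exact copies can be at all steps together. If the successive states are independent, Latin hypercube sampling [15] gives $|\hat F_j-F_j|\le 1/n$ for every $j$. Its rank-based extension to dependent variables [18, 19] alters the joint law, and is in general unbiased only asymptotically. Discrepancy theory gives an error of order $1/n$, up to logarithms, for one arbitrary distribution in a fixed dimension [1]. Applied directly to the $T$ marginals of a path, its vector balancing methods lose a factor $\sqrt T$.

In this paper we show that, up to logarithms, every monotone chain on the line can be stratified as well as an independent sequence. Our main result, Proposition 3, gives $n$ exact copies such that, with probability one,

$$\sup_x|\hat F_j(x)-F_j(x)|\le C\,\frac{\log^{7/2}(nj)}{n}\qquad\text{for all } j\ge1. \tag{1}$$

The constant $C$ does not depend on the chain or on the number of uniforms per step. The variance never exceeds four times that of Monte Carlo (MC). We also prove that over $T$ steps, for large $n$ and $T$, some monotone chain forces every coupling to have a root mean square error of order at least $n^{-1}\min(n,\log T/\log\log T)^{1/2}$ at some step. Thus the error $n^{-1+o(1)}$ is attainable over $T=T(n)$ steps, uniformly over monotone chains, if and only if $\log T\le n^{o(1)}$.

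The construction uses three known devices. Paths are generated by successive bisection, as in Brownian bridge sampling [17]. Each draw is balanced across the copies by halving with the Gram–Schmidt walk [3, 9]; our Lemma 1 is a variant of constructions in [4, 6, 7]. The state space is made finite by a monotone rounding, as for the branching programs of [16]. The difficulty is that a bridge of a monotone chain need not be monotone in its endpoints, and its midpoint influences every step inside it. Lemma 2 shows that the total squared influence is nevertheless only polylogarithmic. Its proof combines Pinsker's inequality with the chain rule for entropy, in the manner of Marton [14].

Our bounds concern the accuracy obtainable from $n$ paths. We do not claim a gain per unit of computing time, or a better rate for array-RQMC itself.

Section 2 defines the model and the algorithm. Section 3 establishes unbiasedness and the error bounds, and Section 4 gives the lower bounds. Section 5 applies the results to queues, including regenerative simulation.

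## 2 The Balanced Bridge Algorithm

### 2.1 Markov Chain Model

Let $\mathcal X\subseteq\mathbb R^\ell$ be a product of closed subsets of $\mathbb R$, and let

$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},\mathbf U_j),\quad j\ge1,$$

where the $\varphi_j$ are measurable and the $\mathbf U_j$ are independent and uniform over $[0,1)^d$. A *lower orthant* is the intersection of $\mathcal X$ with a product of $\ell$ sets of the form $(-\infty,x]$, $(-\infty,x)$, $\emptyset$ or $\mathbb R$. Let $\mathcal H$ consist of the lower orthants and their complements in $\mathcal X$.

**Assumption M.** For all $j$, $\mathbf u$ and $H\in\mathcal H$, the set $\{y:\varphi_j(y,\mathbf u)\in H\}$ belongs to $\mathcal H$.

For $\ell=1$, this holds whenever each $\varphi_j(\cdot,\mathbf u)$ is monotone. It therefore covers every stochastically increasing chain, by inversion. For $\ell>1$, it holds when each coordinate of $\varphi_j(y,\mathbf u)$ is a maximum of nondecreasing functions of single coordinates of $y$, as in max-plus linear systems [2]. Coordinatewise monotonicity alone does not imply it when $\ell>1$. No regularity in $\mathbf u$ is required.

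A *coupling* is a joint law for $n\ge2$ paths $(X_{i,j})_{j\ge0}$, $1\le i\le n$, each having the law of the chain. Its discrepancy at step $j$ is

$$D_j=\sup_{x\in\mathbb R^\ell}|\hat F_j(x)-F_j(x)|=\sup_{H\in\mathcal H}\Big|\frac1n\sum_{i=1}^n1_H(X_{i,j})-P[X_j\in H]\Big|.$$

For a function $Y$ of the path, $\bar Y_n$ denotes its average over the copies. Unmarked vector norms are Euclidean. We write $C$ for absolute constants and $C_\ell$ for constants that depend only on $\ell$.

### 2.2 Balanced Draws

We use the following theorem of Harshaw, Sävje, Spielman and Zhang [9], which is the subgaussian bound for their design with robustness parameter $1/2$. Given vectors $a_1,\dots,a_n$ of norm at most $B$, the Gram–Schmidt walk produces, in polynomial time, random signs $\epsilon_i\in\{-1,1\}$ such that

$$E\exp\Big(\sum_i\epsilon_i(\beta_i+\langle\theta,a_i\rangle)\Big)\le\exp\big(\|\beta\|^2+B^2\|\theta\|^2\big) \tag{2}$$

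for all $\beta\in\mathbb R^n$ and all vectors $\theta$. Expanding at the origin gives $E[\epsilon_i]=0$ and $E(\sum_i\epsilon_i\beta_i)^2\le2\|\beta\|^2$.

Suppose that copy $i$ needs a sample $\xi_i$ from a law $\nu_i$ on a finite set, on which a vector-valued function $v_i$ with $\|v_i\|\le B$ is given. A *draw of order* $0$ samples the $\xi_i$ independently. A *draw of order* $k$ takes two independent draws $\xi',\xi''$ of order $k-1$ and applies the walk to

$$a_i=(v_i(\xi_i')-v_i(\xi_i''))/2.$$

It returns $\xi_i=\xi_i'$ if $\epsilon_i=1$, and $\xi_i=\xi_i''$ otherwise. A *balanced draw* is a draw of order $\lceil\log_2n\rceil$.

### 2.3 Bridges for a Finite Chain

Let $Z_0,\dots,Z_T$, with $T=2^r$, be any Markov chain with at most $L$ states at each step. Write $P_{a,b}$ for its transition matrix from step $a$ to step $b$. Suppose that each state $z$ at step $j$ is assigned a *feature vector* $\phi_j(z)$ of norm at most 1.

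The *dyadic intervals* are the $2T-1$ integer intervals obtained from $(0,T]$ by repeated bisection. For such an interval $J=(a,b]$, let

$$\Phi_J=\phi_b(Z_b)-E[\phi_b(Z_b)\mid Z_a].$$

Let $\Phi$ be the vector whose blocks are the $\Phi_J$. For a dyadic interval $I=(a,b]$ and states with $P_{a,b}(y,z)>0$, let $\Psi_I(y,z)$ be the vector whose block $J$ is

$$E[\Phi_J\mid Z_a=y,\,Z_b=z]\ \text{ if } J\subseteq I,\qquad 0\ \text{ otherwise}.$$

Given $\delta\in(0,1)$, put $\eta=\delta/(24nLT^2)$. Define $\bar\Psi_I(y,z)=\Psi_I(y,z)$ if $P_{a,b}(y,z)\ge\eta$, and $\bar\Psi_I(y,z)=0$ otherwise.

The *bridge procedure* starts from given states $Z_{i,0}$. It fills in the steps $s$ in the order $T,\ T/2,\ T/4,\ 3T/4,\dots$, by one balanced draw each. For $s=T$ it uses

$$\nu_i(z)=P_{0,T}(Z_{i,0},z),\qquad v_i(z)=\bar\Psi_{(0,T]}(Z_{i,0},z). \tag{3}$$

If $s$ is the midpoint of the dyadic interval $(a,b]$, it uses

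$$\nu_i(z)=\frac{P_{a,s}(Z_{i,a},z)P_{s,b}(z,Z_{i,b})}{P_{a,b}(Z_{i,a},Z_{i,b})},\qquad v_i(z)=\bar\Psi_{(a,s]}(Z_{i,a},z)+\bar\Psi_{(s,b]}(z,Z_{i,b}). \tag{4}$$

### 2.4 Rounding the State Space

We return to the chain $X$ and consider a *stage* of $T=2^r$ consecutive steps. We renumber them $1,\dots,T$, so that $X_0$ may now be random. Put $m=T(2n)^\ell$, and let $Q$ be the least power of 2 with $Q\ge2\ell nmT/\delta$.

Given a law on $\mathbb R$, let $q_1\le\dots\le q_Q$ be its quantiles of orders $h/(Q+1)$, $1\le h\le Q$. Round $y$ to the smallest $q_h\ge y$, or to $q_Q$ if there is none. Given a law on $\mathcal X$, round each coordinate in this way, using its marginal law. The *rounded chain* is defined by

$$Z_0'=X_0,\qquad Z_j=\rho_j(Z_j'),\qquad Z_{j+1}'=\varphi_{j+1}(Z_j,\mathbf U_{j+1}),$$

where $\rho_j$ is the rounding for the law of $Z_j'$. The maps $\rho_j$ are deterministic, and the preimage of a lower orthant under $\rho_j$ is a lower orthant. Hence $Z$ is a Markov chain with at most $L=Q^\ell$ states per step, and its update maps satisfy Assumption M.

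Identify the states at each step with points of $\{1,\dots,Q\}^\ell$ by ranking the distinct values in each coordinate. Each point lies in exactly

$$\Gamma_Q=(1+\log_2Q)^\ell$$

dyadic boxes, that is, products of dyadic subintervals of $(0,Q]$. We take for $\phi_j(z)$ the indicator vector of the boxes that contain $z$, divided by $\Gamma_Q^{1/2}$.

**Balanced bridge algorithm:**

**1 (Initialization).** Put all copies at $x_0$. Let $T_0$ be the least power of 2 with $T_0\ge n$. For $k\ge0$, let $T_{k+1}=T_k^2$ and $\delta_k=2^{-k}/(64n)$.

**2 (Simulate stages).** For $k=0,1,\dots$, simulate the next $T_k$ steps as follows, with $T=T_k$ and $\delta=\delta_k$.

- Set $Z_{i,0}=\rho_0(X_{i,0})$ and run the bridge procedure for the rounded chain.
- Independently for all $i$ and $j$, draw $\mathbf U_{i,j}$ uniformly from $\{\mathbf u:\rho_j(\varphi_j(Z_{i,j-1},\mathbf u))=Z_{i,j}\}$.
- Compute $X_{i,j}=\varphi_j(X_{i,j-1},\mathbf U_{i,j})$.

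**3 (Output).** Return the $n$ paths of $X$.

The rounded chain serves only to choose the inputs. The paths returned are not rounded.

## 3 Unbiasedness and Convergence

**Lemma 1.** *In a balanced draw:*

*(a) each $\xi_i$ has law $\nu_i$;*

*(b) $\mathrm{var}[\sum_ig_i(\xi_i)]\le2\sum_i\mathrm{var}[g_i(\xi_i)]$ for all real functions $g_i$;*

*(c) $E\exp\langle\theta,\sum_i(v_i(\xi_i)-Ev_i(\xi_i))\rangle\le\exp(\tfrac52B^2\|\theta\|^2)$ for all $\theta$.*

*Proof.* We use induction on the order $k$ and the identity

$$g_i(\xi_i)=\tfrac12\big(g_i(\xi_i')+g_i(\xi_i'')\big)+\tfrac12\epsilon_i\big(g_i(\xi_i')-g_i(\xi_i'')\big).$$

The last term has mean zero given $(\xi',\xi'')$, which proves (a). If $V_k$ is the left side of (b) at order $k$, the identity and (2) give $V_k\le V_{k-1}/2+V_0$. Hence $V_k\le2V_0$.

By Hoeffding's lemma, the left side of (c) at order 0 is at most $\exp(s_0\|\theta\|^2/2)$ with $s_0=nB^2$. The identity, (2) and the independence of $\xi'$ and $\xi''$ give the same bound at order $k$ with $s_k=s_{k-1}/2+2B^2$. Thus $s_k\le(n2^{-k}+4)B^2$, which is at most $5B^2$ for $k=\lceil\log_2n\rceil$. □

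**Proposition 1.** *The algorithm produces a coupling. For every square-integrable function $Y$ of the path, $\bar Y_n$ is unbiased and $\mathrm{var}[\bar Y_n]\le2\,\mathrm{var}[Y]/n$.*

*Proof.* For a single chain, list the variables in the order in which the algorithm generates them: in each stage, the rounded states in bisection order, and then the vector of inputs. By the Markov property, (3), (4) and the uniform laws in step 2 are the conditional laws of these variables given their predecessors. By Lemma 1(a), each new variable of copy $i$ has this conditional law even when the earlier variables of all copies are given. By induction, each copy has the correct law.

Let $\Delta_h$ be the increments of the Doob martingale of $Y$ along this list, and let $\Delta_{i,h}$ be their values for copy $i$. The sums $\sum_i\Delta_{i,h}$ are martingale differences for the filtration generated by all copies. Lemma 1(b), or conditional independence in the case of the inputs, gives $E(\sum_i\Delta_{i,h})^2\le2nE[\Delta_h^2]$. The Doob martingale converges to $Y$ in $L^2$, so summing over $h$ completes the proof. □

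The same argument shows that the bridge procedure gives exact copies of any finite chain from the given initial states. We next bound the vectors that it balances.

**Lemma 2.** *For any finite chain as in Section 2.3 and any dyadic interval $I=(a,b]$,*

$$\|\Psi_I(y,z)\|^2\le2(r+1)\log\frac1{P_{a,b}(y,z)}.$$

*Proof.* Let $\tilde E$ denote expectation given $Z_a=y$ and $Z_b=z$, and put $g_s(x)=P_{s,b}(x,z)$. The conditioned chain is Markov, with transition probabilities

$$\tilde P_{s,t}(x,x')=P_{s,t}(x,x')\,g_t(x')/g_s(x).$$

For a dyadic interval $J=(s,t]\subseteq I$, we have

$$\tilde E[\Phi_J]=\tilde E\sum_{x'}\big(\tilde P_{s,t}-P_{s,t}\big)(Z_s,x')\,\phi_t(x').$$

Since $\|\phi_t\|\le1$, the inequalities of Jensen and Pinsker give

$$\|\tilde E[\Phi_J]\|^2\le\tilde E\,\big\|\tilde P_{s,t}(Z_s,\cdot)-P_{s,t}(Z_s,\cdot)\big\|_1^2\le2\,\tilde E\big[\log g_t(Z_t)-\log g_s(Z_s)\big].$$

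The dyadic subintervals of $I$ of any one length partition $I$. Over such a partition, the right side telescopes to

$$2\log g_b(z)-2\log g_a(y)=-2\log P_{a,b}(y,z).$$

There are at most $r+1$ possible lengths. □

Say that a cost $f$ at step $t$ has *size at most* $\Gamma$ if, for each $1\le b\le t$, there are a constant $\alpha_b$ and a vector $w_b$ such that

$$(P_{b,t}f)(z)=\alpha_b+\langle w_b,\phi_b(z)\rangle\ \text{ for all } z,\qquad\|w_b\|\le\Gamma. \tag{5}$$

The next result requires no order on the states.

**Proposition 2.** *Run the bridge procedure for a finite chain from any fixed initial states. Fix $m$ pairs $(t,f)$, where $f$ is a cost of size at most $\Gamma$ at step $t\le T$. With probability at least $1-\delta$, all these pairs satisfy*

$$\Big|\sum_{i=1}^n\big(f(Z_{i,t})-(P_{0,t}f)(Z_{i,0})\big)\Big|\le C\,\Gamma\log^{5/2}(nmLT/\delta).$$

*Proof.* For one copy, let $\bar A_s$ be the vector $v_i$ in (3) or (4), evaluated at the sampled state, minus its mean under $\nu_i$. Define $A_s$ in the same way with $\Psi$ in place of $\bar\Psi$. We claim that

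$$\Phi=\sum_{s=1}^TA_s. \tag{6}$$

Fix a block $J$, and let $(0,T]=I_0\supset I_1\supset\dots\supset I_k=J$ be the dyadic intervals containing it. Let $G_h$ be the conditional expectation of $\Phi_J$ given the states at the two ends of $I_h$. Block $J$ of $A_T$ is $G_0$, because $E[\Phi_J\mid Z_0]=0$. If $s$ is the midpoint of $I_h$ with $h<k$, then block $J$ of $A_s$ is $G_{h+1}-G_h$, by the Markov property. No other draw involves this block, and $G_k=\Phi_J$. This proves (6). It also shows that each block is involved in at most $r+1$ draws.

Let $S$ be the sum of the $\bar A_s$ over all steps and copies, and let $R$ be the corresponding sum of the $A_s-\bar A_s$. By (6), $S+R$ is the sum of the $n$ copies of $\Phi$.

The two terms of $v_i$ in (4) are orthogonal, so Lemma 2 allows us to take $B^2=4(r+1)\log(1/\eta)$ in every draw. Apply Lemma 1(c) conditionally to each draw, with $\theta$ restricted to the blocks involved in that draw. This gives

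$$E\exp\langle\theta,S\rangle\le\exp\big(10(r+1)^2\log(1/\eta)\,\|\theta\|^2\big). \tag{7}$$

For each copy and each $I=(a,b]$, the event $P_{a,b}(Z_a,Z_b)<\eta$ has probability at most $L\eta$. Also $\|\Psi_I\|\le2\sqrt{2T}$, since every block has norm at most 2. Each $\Psi_I$ occurs in exactly one draw, and centering at most doubles an expected norm. Therefore

$$E\|R\|\le n\cdot2T\cdot2\cdot L\eta\cdot2\sqrt{2T}\le\delta/2,$$

and $\|R\|\le1$ with probability at least $1-\delta/2$.

Now fix $(t,f)$ and partition $(0,t]$ into at most $r+1$ dyadic intervals. For each such interval $J=(a,b]$, (5) gives

$$(P_{b,t}f)(Z_b)-(P_{a,t}f)(Z_a)=\langle w_b,\Phi_J\rangle.$$

Summing over these intervals and over the copies, we find that the error to be bounded is $|\langle\theta,S+R\rangle|$, for a deterministic $\theta$ with $\|\theta\|^2\le(r+1)\Gamma^2$. By (7) and a union bound, with probability at least $1-\delta$ all $m$ errors are at most

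$$\Gamma\big(40(r+1)^3\log(1/\eta)\log(4m/\delta)\big)^{1/2}+\Gamma(r+1)^{1/2}.\qquad\square$$

If the features are the unit coordinate vectors, every cost bounded by 1 has size at most $\sqrt L$. An arbitrary chain with $L$ states thus admits an error of order $\sqrt L/n$ up to logarithms. Under Assumption M, the dyadic features replace $\sqrt L$ by a power of $\log L$, so we can afford a very fine rounding.

**Lemma 3.** *Under Assumption M, each stage of the algorithm satisfies, with probability at least $1-2\delta$,*

$$\max_{1\le t\le T}D_t\le D_0+C_\ell\,n^{-1}\log^{\ell+5/2}(nT/\delta),$$

*where $D_0$ is the discrepancy at the start of the stage.*

*Proof.* We first compare $X$ with $Z$. In one coordinate, the points whose membership in a given half-line is changed by rounding all lie in one of the open gaps determined by $q_1,\dots,q_Q$. Each gap, including the two unbounded ones, has probability at most $1/(Q+1)$. Hence

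$$P[1_H(Z_j')\ne1_H(Z_j)]\le\ell/Q\qquad\text{for all } H\in\mathcal H. \tag{8}$$

Let $\varphi_{j,t}$ be the random map that takes the unrounded chain from step $j$ to step $t$. Then

$$X_t=\varphi_{0,t}(Z_0'),\qquad\varphi_{j,t}(Z_j)=\varphi_{j+1,t}(Z_{j+1}'),\qquad\varphi_{t,t}(Z_t)=Z_t.$$

The set $\varphi_{j,t}^{-1}(H)$ belongs to $\mathcal H$. It depends only on $\mathbf U_{j+1},\dots,\mathbf U_t$, which are independent of $Z_j'$. Applying (8) to this set for $j=0,\dots,t$ gives

$$P[1_H(X_t)\ne1_H(Z_t)]\le\ell(t+1)/Q\le\delta/(nm). \tag{9}$$

Next we reduce the supremum in $D_t$ to finitely many sets. For each coordinate of $X_t$, take the open and closed lower half-lines ending at its quantiles of orders $1/n,\dots,(n-1)/n$, together with $\emptyset$ and $\mathbb R$. Call their products *test orthants*. Every lower orthant lies between two test orthants whose probabilities differ by at most $\ell/n$. So $D_t$ exceeds the largest error on a test orthant by at most $\ell/n$.

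There are at most $m$ pairs $(t,H)$ with $H$ a test orthant for step $t$. Each copy of $(X,Z)$ has the correct joint law. By (9), with probability at least $1-\delta$ we have $1_H(X_{i,t})=1_H(Z_{i,t})$ for all these pairs and all $i$.

On the grid, a lower orthant is a disjoint union of at most $\Gamma_Q$ dyadic boxes. The indicator of any set in $\mathcal H$ therefore has the form $\alpha+\langle w,\phi_b\rangle$ with $\|w\|\le\Gamma_Q$. By Assumption M for the rounded chain, $P_{b,t}1_H$ is an average of such indicators. Thus $1_H$ has size at most $\Gamma_Q$.

Apply Proposition 2 conditionally on the initial states, and note that $\log Q\le C_\ell\log(nT/\delta)$. With probability at least $1-\delta$, every test pair satisfies

$$\Big|\frac1n\sum_i1_H(Z_{i,t})-\frac1n\sum_ih(X_{i,0})\Big|\le C_\ell\,n^{-1}\log^{\ell+5/2}(nT/\delta),$$

where $h=(P_{0,t}1_H)\circ\rho_0$. The function $h$ is also an average of indicators of sets in $\mathcal H$. Its sample mean is therefore within $D_0$ of $E[h(X_0)]=P[Z_t\in H]$. By (9), this probability is within $1/n$ of $P[X_t\in H]$. □

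We can now prove the main result. For $\ell=1$ it gives (1).

**Proposition 3.** *Under Assumption M, for every $n\ge2$ there is a coupling such that, with probability one,*

$$D_j\le C_\ell\,\frac{\log^{\ell+5/2}(nj)}n\qquad\text{for all } j\ge1. \tag{10}$$

*Under the same coupling, $\mathrm{var}[\bar Y_n]\le4\,\mathrm{var}[Y]/n$ for every square-integrable function $Y$ of the path.*

*Proof.* Run the algorithm. The bound of Lemma 3 holds in all stages, except on an event of probability at most $\sum_k2\delta_k=1/(16n)$. The initial discrepancy is zero, $\log(nT_k/\delta_k)\le C\log T_k$, and $\log T_k$ doubles at each stage. Outside this event, a step $j$ in stage $k$ therefore has

$$D_j\le C_\ell\,n^{-1}\log^{\ell+5/2}T_k.$$

We have $T_0\le n^2$, and $T_k=T_{k-1}^2\le j^2$ for $k\ge1$. So (10) fails with a probability $p\le1/(16n)$.

If $p=0$, Proposition 1 completes the proof. Otherwise we spread the paths of the bad arrays among the good ones. First permute the copies uniformly at random. Let $\nu_G$ and $\nu_B$ be the laws of one copy given that (10) holds and fails, respectively. The law of the chain is then $(1-p)\nu_G+p\nu_B$.

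Draw an array conditioned on (10), and an independent Bernoulli variable $\zeta$ with mean $np$. If $\zeta=1$, replace one uniformly chosen path by an independent path with law $\nu_B$. Each copy is replaced with probability $p$, so it has exactly the law of the chain. Each $D_j$ increases by at most $1/n$. Hence (10) now holds with probability one, with a larger constant.

For the variance, suppose that $E[Y]=0$ and $E[Y^2]=1$. The new average is

$$A+\zeta Y^+/n-\zeta Y^-/n,$$

where $A$ is the average over the conditioned array, and $Y^+$ and $Y^-$ are the values on the inserted and removed paths. By Proposition 1 and the decomposition of the law,

$$E[A^2]\le\frac2{n(1-p)},\qquad E(\zeta Y^+/n)^2\le\frac1n,\qquad E(\zeta Y^-/n)^2\le\frac p{n(1-p)}.$$

Moreover $E[A\zeta Y^+]=np\,E_{\nu_G}[Y]\,E_{\nu_B}[Y]\le0$, because a convex combination of these two means is zero. Since $p\le1/32$, the standard deviation of the new average is at most

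$$n^{-1/2}\big((95/31)^{1/2}+(1/31)^{1/2}\big)<2n^{-1/2}.\qquad\square$$

This construction uses the law of the chain. Over a finite horizon, a simulator is enough if we accept a small probability of missing the error bound. We count operations on real numbers, uniform variates and evaluations of the $\varphi_j$ at unit cost.

**Proposition 4.** *Suppose that Assumption M holds, and fix $\ell$. Given $n\ge2$, $T\ge1$ and $\delta\in(0,1)$, one can generate $n$ exact copies of $(X_1,\dots,X_T)$ in time polynomial in $n$, $T$, $d$ and $1/\delta$, with access to the chain only through evaluations of the $\varphi_j$, such that*

$$P\Big[\max_{j\le T}D_j\le C_\ell\,n^{-1}\log^{\ell+5/2}(nT/\delta)\Big]\ge1-3\delta.$$

*Moreover, $\mathrm{var}[\bar Y_n]\le3\,\mathrm{var}[Y]/n$ for every square-integrable function $Y$ of these $T$ states.*

*Proof.* By adding identity steps, we may assume that $T$ is a power of 2. For each step, generate a pool of $M=\lceil n^2\log(2m/\delta)\rceil$ independent uniform inputs. Given the pools, consider the chain that picks a uniform index at each step and uses the corresponding input. It satisfies Assumption M. Run one stage of the algorithm for this chain.

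Its roundings and transition matrices are obtained from at most $LMT$ evaluations, by sorting and summing. The vectors $\Psi_I$ are obtained by matrix products. Each balanced draw calls the walk fewer than $2n$ times, and the inputs are sampled from finite lists. All dimensions are polynomial, so the total time is polynomial.

Given the pools, the indices of any one copy are independent and uniform. Its inputs are therefore independent and uniform unconditionally, so the copy is exact.

It remains to account for the error of the pools. Shift a sequence of $T$ indices by $1,\dots,M$ modulo $M$. The $M$ resulting paths use disjoint inputs and are independent. Thus $E[Y\mid\text{pools}]$ is an average of sample means of $M$ independent copies of $Y$. By convexity, as in [10], its variance is at most $\mathrm{var}[Y]/M$, and it obeys Hoeffding's bound for $M$ samples when $Y$ is an indicator.

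The first fact and Proposition 1, applied given the pools, yield the variance bound. By the second, all $m$ test orthants of the original chain have conditional probabilities within $1/n$ of their true values, except with probability $2me^{-2M/n^2}\le\delta$. The two chains then have distribution functions within $(\ell+1)/n$ of each other. Lemma 3, applied given the pools, completes the proof. □

## 4 Lower Bounds

We first show that no coupling can remove the dependence on $j$ in (1). The reason is that each copy must obey the law of large numbers on many time scales, while the number of copies in a set must be an integer.

**Proposition 5.** *For all integers $320\le K\le n$, there is a stochastically increasing chain on $\{1,\dots,2K+1\}$ such that every coupling of $n$ copies has*

$$\mathrm{var}[\hat F_j(x)]\ge\frac K{160\,n^2}\qquad\text{for some } j\le K^{5K}\text{ and some } x.$$

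*Proof.* Let $X_1$ take each value $1,\dots,2K$ with probability $1/(2n)$, and the value $2K+1$ otherwise. Call $\{1,\dots,K^{5K}\}$ the *window of rank* $2K$. Split each window of rank $k>K$ into $K^5$ equal intervals, the windows of rank $k-1$. The windows of rank $K$ are single steps.

To move from step $j-1$ to step $j$, let $k$ be the smallest rank of a window containing both. If the state is at most $k$, resample it uniformly from $\{1,\dots,k\}$. Otherwise leave it unchanged. These transitions are stochastically increasing and preserve the law of $X_1$.

Within a window of rank $k$, the indicator of $\{X_j\le k\}$ is constant. For $k>K$, given that this indicator is 1, the states at the first steps of the $K^5$ subwindows are independent and uniform over $\{1,\dots,k\}$.

Take any coupling and an independent uniform step $j^*\le K^{5K}$. For $K\le k\le2K$, let $N_k=n\hat F_{j^*}(k)$ and $W_k=N_k/k-1/2$. The count $n\hat F_j(k)$ has mean $k/2$ at every step, so $\mathrm{var}[N_k]$ is the average over $j$ of $n^2\mathrm{var}[\hat F_j(k)]$. We may therefore assume that $\mathrm{var}[N_k]\le K$ for all $k$, since otherwise we are done.

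Let $\mathcal G_k$ be generated by the $n$ paths and by the window of rank $k$ that contains $j^*$. Then $N_k$ is $\mathcal G_k$-measurable. For $k>K$, define $\mu_k$ and $e_k$ by

$$\mu_k=E[N_{k-1}\mid\mathcal G_k]=\frac{k-1}kN_k+e_k.$$

A copy contributes to $e_k$ only if its state is at most $k$ in the window, which has probability $k/(2n)$. Its contribution is then a centered average of $K^5$ independent Bernoulli variables of variance at most $1/k$. Whatever the dependence between copies, it follows that

$$E|e_k|\le(k/2)(kK^5)^{-1/2}\le K^{-2}.$$

By the inequalities of Chebyshev and Markov, the event

$$\mathcal E_k=\{|W_k|\le1/4,\ |e_k|\le1/8\}$$

has probability at least $1-16/K-8/K^2\ge1/2$. On this event, $N_k-7/8\le\mu_k\le N_k-1/8$.

Let $\psi(w)=w^2$ for $|w|\le1$, and $\psi(w)=2|w|-1$ otherwise. This function is convex, 2-Lipschitz and at most $w^2$. Put $g(x)=\psi(x/(k-1)-1/2)$. Jensen's inequality gives $E[g(N_{k-1})\mid\mathcal G_k]\ge g(\mu_k)$.

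On $\mathcal E_k$ this can be improved. The affine function that agrees with $g$ at $N_k-1$ and $N_k$ is at most $g$ at every integer, and $g$ is quadratic between these two points. Hence, on $\mathcal E_k$,

$$E[g(N_{k-1})\mid\mathcal G_k]-g(\mu_k)\ge\frac{(\mu_k-N_k+1)(N_k-\mu_k)}{(k-1)^2}\ge\frac1{40K^2}.$$

Since $g(N_{k-1})=\psi(W_{k-1})$ and $g(\mu_k)=\psi(W_k+e_k/(k-1))$, we obtain

$$E\psi(W_{k-1})\ge E\psi(W_k)-\frac2{K^3}+\frac1{80K^2}\ge E\psi(W_k)+\frac1{160K^2}.$$

Summing over $k=K+1,\dots,2K$ gives $E[W_K^2]\ge1/(160K)$, that is, $\mathrm{var}[N_K]\ge K/160$. □

Let $e(n,T)$ be the supremum over stochastically increasing chains on the line of the infimum over couplings of $\max_{j\le T}(E[D_j^2])^{1/2}$. Choose the largest $K\le n$ with $K^{5K}\le T$. Propositions 3 and 5 then give, for all sufficiently large $n$ and $T$,

$$\frac1{Cn}\min\Big(n,\frac{\log T}{\log\log T}\Big)^{1/2}\le e(n,T)\le\frac Cn\log^{7/2}(nT). \tag{11}$$

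This proves the criterion stated in the introduction.

Call a coupling *stepwise* if, given the past of all copies, each copy moves according to the transition law from its own state. Array-RQMC is stepwise for every choice of sort and point set. The next result shows that looking ahead is essential for (1), and that the assumption on the order cannot simply be dropped.

**Proposition 6.** *(a) For all $n$ and $T$, there is a stochastically increasing chain on $\{0,1\}$ for which every stepwise coupling has $\mathrm{var}[\hat F_T(0)]\ge\min(n,T)/(16n^2)$.*

*(b) If $n$ is a power of 2, there is a chain on $\{1,\dots,2n\}$ for which every coupling has $\mathrm{var}[\hat F_j(n)]\ge1/(8n)$ for some $j<2n$.*

*Proof.* (a) Start at 1, and move to the absorbing state 0 with probability $p=1/(2\max(n,T))$ at each step. Let $N_j$ be the number of copies in state 1. Given the past, $N_{j-1}-N_j$ is a nonnegative integer with mean $pN_{j-1}\le1/2$, so its variance is at least $pN_{j-1}/2$. Therefore

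$$\mathrm{var}[N_j]\ge(1-p)^2\mathrm{var}[N_{j-1}]+pE[N_{j-1}]/2.$$

For independent copies, equality holds with last term $p(1-p)E[N_{j-1}]$. By induction, $\mathrm{var}[N_T]\ge ns(1-s)/2$, where $s=(1-p)^T$. Since $pT\le1/2$, we have $s\ge1/2$ and $1-s\ge pT/2$. Thus $\mathrm{var}[N_T]\ge npT/8=\min(n,T)/16$.

(b) Take a Hadamard matrix of order $2n$ whose row 0 is constant. For $1\le j<2n$, let $\pi_j$ be a permutation that sends the positions of the positive entries of row $j$ to $\{1,\dots,n\}$. With $\xi$ uniform over $\{1,\dots,2n\}$, the sequence $X_j=\pi_j(\xi)$ is a Markov chain. Let $N_y$ be the number of copies with $\xi=y$. Parseval's identity gives

$$n^2+4n^2\sum_{j=1}^{2n-1}\big(\hat F_j(n)-\tfrac12\big)^2=2n\sum_yN_y^2\ge2n^2.$$

The $2n-1$ variances thus sum to at least $1/4$. □

## 5 An Illustration

### 5.1 Queues over a Fixed Horizon

The waiting times in a $GI/GI/1$ queue satisfy $X_j=\max(0,X_{j-1}+S_{j-1}-A_j)$, where the $S_j$ are service times and the $A_j$ are interarrival times. This update is nondecreasing in the state. Proposition 3 therefore gives an unbiased estimator of the expected fraction of the first $t$ customers who wait more than $c$, with error at most $Cn^{-1}\log^{7/2}(nt)$ for all $t$ and $c$ simultaneously. The constant does not depend on the traffic intensity or on the two distributions.

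For $\ell-1$ single-server first-come first-served stations in series, let the state consist of a customer's arrival time and departure times. With independent interarrival and service times, this is a max-plus linear recurrence [2]. So (10) applies to the joint distribution of these $\ell$ times, and no total order on the states has to be chosen.

### 5.2 A Random Number of Steps

Let $\ell=1$, and let $V(g)$ denote the total variation of $g$. By Koksma's inequality, the error of the sample mean of $g(X_j)$ is at most $V(g)D_j$. Combining the two parts of Proposition 3, we obtain

$$\mathrm{var}[\bar Y_n]^{1/2}\le C\,\frac{\log^{7/2}(nT)}n\sum_{j=1}^TV(g_j)+\frac2{\sqrt n}\,\mathrm{var}\Big[Y-\sum_{j=1}^Tg_j(X_j)\Big]^{1/2} \tag{12}$$

for every square-integrable $Y$, every $T$ and all $g_j$ of bounded variation. The coupling does not depend on these choices.

Suppose that the chain enters an absorbing state of zero cost at a random time $\tau$, and that the chain including this state satisfies Assumption M. Let $Y=\sum_{1\le j<\tau}c_j(X_j)$ with $V(c_j)\le1$, and assume that $E[\tau^\alpha]<\infty$ for some $\alpha>2$. Take $g_j=c_j$ and $T=\lceil n^{1/\alpha}\rceil$. The remainder in (12) has second moment at most $T^{2-\alpha}E[\tau^\alpha]$, so

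$$\mathrm{var}[\bar Y_n]=O(n^{-2+2/\alpha}\log^7n).$$

For a regenerative cycle of the queue, start at 0 and send the chain to the absorbing state $-1$ as soon as $X_{j-1}+S_{j-1}-A_j\le0$. Placing this state at the bottom keeps the update nondecreasing. Suppose that $E[S_0]<E[A_1]$ and that $S_0$ has a finite exponential moment, as in a stable $M/M/1$ queue. Then $\beta=E[e^{\gamma(S_0-A_1)}]<1$ for some $\gamma>0$, and

$$P[X_j>x]\le\beta^je^{-\gamma x}\qquad\text{for } x\ge0.$$

The two regenerative examples of [11] now follow from (12). For the number of customers in a cycle who wait more than $c>0$, take $g_j=1_{(c,\infty)}$. For the total waiting time in a cycle, take $g_j(x)=\min(\max(x,0),T)$. By Minkowski's inequality, both remainders have $L^2$ norm $O(\beta^{T/2}+e^{-\gamma T/2})$. With $T$ a large multiple of $\log n$, the variances are $O(n^{-2}\log^9n)$ and $O(n^{-2}\log^{11}n)$, respectively.

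### 5.3 Remaining Questions

The exact power of $\log T$ in (11) remains open. We also do not know the least computing time needed to achieve the bound of Proposition 4. The polynomial obtained here has a high degree, so the construction could pay off only when the paths are reused many times or serve as inputs to a much more expensive model. By Proposition 6(a), a faster algorithm with the same guarantee for all monotone chains cannot be stepwise.
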